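# A Direct Proof of Thach's Duality between Quasiconvex Maximization and Reverse Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D\ne\{0\}$ be a compact convex subset of $R^n$ containing the origin, and let $f$ be an upper semicontinuous quasiconvex function whose least value is taken at the origin. Thach's duality theorem relates the maximization of $f$ over $D$, without a duality gap, to the minimization of the quasiconjugate of $f$ outside the interior of the polar of $D$. It also converts solutions of either problem into solutions of the other. We prove all three assertions from one nearest-point argument, applied once to $f$ and once to the distance from $D$. The proof is self-contained and does not invoke quasiconvex hulls, a biconjugation theorem, a separation theorem, or the bipolar theorem.

## 1. Introduction

Maximization of a convex function over a convex set goes back to Tuy [13]. Minimization over the complement of a convex set was studied by Hillestad and Jacobsen [2] and Tuy [14], among others. Thach [10, Theorem 5.1] showed that the quasiconvex versions of these problems, suitably normalized, are dual to each other. For subsequent developments see Thach [11, 12], Rubinov and Şimşek [5], Suzuki [8, 9], and the monographs [3, 6, 15].

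The proof in [10] has two supports. The first is the identity $f^{HH}=f$ for the quasiconjugate. It is obtained by constructing the quasiconvex hull of a function, showing that quasiconjugates are quasiconvex, and comparing the level sets of the hull and the biquasiconjugate by a separation theorem. The second is the bipolar theorem, which shows that the point recovered from a dual solution is feasible.

Our purpose is to replace both supports by one elementary fact. If an upper semicontinuous quasiconvex function is smallest at the origin, then every nonzero point minimizes it over some halfspace $\{z:\langle z,v\rangle\ge1\}$. For the objective function, this gives the equality of optimal values and the dual solutions. For the distance from the feasible set, it gives the feasibility of the recovered point. The fact itself is known (see Section 5), and we prove it in a few lines from the existence of a point of least norm in a nonempty closed set.

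Section 2 contains the definitions and two lemmas on halfspaces. The duality theorem is proved in Section 3, and three consequences are given in Section 4. Section 5 compares the argument with earlier work.

## 2. Quasiconjugates and Halfspaces

Throughout, $n\ge1$, $\bar R=R\cup\{\pm\infty\}$, and $\|\cdot\|$ is the Euclidean norm. A function $f:R^n\to\bar R$ is *upper semicontinuous* (usc) if all the sets $\{x:f(x)<\alpha\}$, $\alpha\in\bar R$, are open. It is *quasiconvex* if they are all convex. For $a\in R^n$ and $D\subseteq R^n$ we write

$$H_a=\{b\in R^n:\langle a,b\rangle\ge1\},\qquad D^0=\{v\in R^n:\langle x,v\rangle\le1\ \ \forall x\in D\}.$$

Thus $H_0=\varnothing$, and $v\in H_x$ if and only if $x\in H_v$.

**Definition 2.1** (Thach [10]). The *quasiconjugate* of $f:R^n\to\bar R$ is given by

$$f^H(v)=-\inf_{H_v}f\quad(v\ne0),\qquad f^H(0)=-\sup_{R^n}f.$$

In particular,

$$f^H(v)\ge-f(x)\qquad\text{whenever }\langle x,v\rangle\ge1. \tag{1}$$

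**Lemma 2.1.** *Let $\varphi:R^n\to\bar R$ be usc and quasiconvex, with $\varphi(0)=\inf\varphi$. For every $x\ne0$ there is $v\in H_x$ such that $\varphi\ge\varphi(x)$ on $H_v$.*

*Proof.* The set $U=\{u:\varphi(u)<\varphi(x)\}$ is open and convex, and $x\notin U$. We need $v\in H_x$ with $H_v\cap U=\varnothing$. If $U$ is empty, any $v\in H_x$ will do. Otherwise $0\in U$, and we consider

$$S=\{x+t(x-u):u\in U,\ t\ge0\}.$$

This set is convex, being a translate of the cone generated by the convex set $x-U$. It misses $U$, because $x$ lies on the segment from $u$ to $x+t(x-u)$. Since $U$ is a neighbourhood of $0$, the point $w$ of least norm in the closure of $S$ is nonzero.

For $z\in S$, the function $s\mapsto\|w+s(z-w)\|^2$ on $[0,1]$ is smallest at $s=0$. Hence $\langle z,w\rangle\ge\|w\|^2$, that is,

$$\langle x,w\rangle+t\langle x-u,w\rangle\ge\|w\|^2>0\qquad\forall u\in U,\ t\ge0.$$

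Taking $t=0$ gives $\langle x,w\rangle>0$, and letting $t\to\infty$ gives $\langle u,w\rangle\le\langle x,w\rangle$. So $v=w/\langle x,w\rangle$ satisfies $\langle x,v\rangle=1$ and $\langle u,v\rangle\le1$ for all $u\in U$. The last inequality is strict, because $U$ is open and $v\neq0$. ∎

**Lemma 2.2.** *Let $D\subseteq R^n$ be nonempty and compact. Then $v\notin\operatorname{int}D^0$ if and only if $H_v$ meets $D$.*

*Proof.* If $x\in D\cap H_v$, then $\langle x,tv\rangle>1$ for all $t>1$, so $v\notin\operatorname{int}D^0$. If $H_v$ misses $D$, then $\max_{x\in D}\langle x,v\rangle<1$. As $D$ is bounded, the same holds for all vectors near $v$, so $v\in\operatorname{int}D^0$. ∎

## 3. The Duality Relationship

Consider the pair of problems

$$\max\{f(x):x\in D\}, \tag{P}$$

$$\min\{f^H(v):v\in R^n\setminus\operatorname{int}D^0\}. \tag{P*}$$

**Definition 3.1.** Following [10], problem (P) is in *standard form* if $D$ is compact and convex, $0\in D$, and $f:R^n\to\bar R$ is usc and quasiconvex with $f(0)=\inf f$.

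**Definition 3.2.** For a closed convex set $C$ and any point $\bar v$, in $C$ or not, the *normal cone* is

$$N(C,\bar v)=\{x:\langle x,v-\bar v\rangle\le0\ \ \forall v\in C\}.$$

**Theorem 3.1** (Thach [10, Theorem 5.1]). *Let* (P) *be in standard form.*

(i) *If $D\ne\{0\}$, then $\inf(\mathrm P^*)=-\sup(\mathrm P)$.*

(ii) *If $\bar x$ solves* (P), *then every minimizer of $f^H$ on $H_{\bar x}$ solves* (P\*).

(iii) *If $\bar v$ solves* (P\*) *and $\bar x\in N(D^0,\bar v)\setminus\{0\}$, then $\langle\bar x,\bar v\rangle>0$ and $\bar x/\langle\bar x,\bar v\rangle$ solves* (P).

*Proof.* By Lemma 2.2, the feasible set of (P\*) is

$$F=\bigcup_{x\in D}H_x. \tag{2}$$

If $D=\{0\}$, then $F$ and $H_0$ are empty and there is nothing to prove, so let $D\ne\{0\}$. Lemma 2.1 with $\varphi=f$ says that, for each $x\ne0$, equality holds in (1) for some $v\in H_x$. Hence

$$\min_{H_x}f^H=-f(x)\qquad\forall x\ne0. \tag{3}$$

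(i) By (2) and (3), $\inf(\mathrm P^*)=-\sup\{f(x):x\in D\setminus\{0\}\}$. Restoring the origin does not change this supremum, since $f(0)=\inf f$.

(ii) Let $v$ minimize $f^H$ on $H_{\bar x}$. Then $\bar x\ne0$, and $v\in F$ by (2). By (3) and (i), $f^H(v)=-f(\bar x)=\inf(\mathrm P^*)$.

(iii) If $v\in\operatorname{int}D^0$, then $v+\varepsilon\bar x\in D^0$ for some $\varepsilon>0$, and so $\langle\bar x,v\rangle<\langle\bar x,v+\varepsilon\bar x\rangle\le\langle\bar x,\bar v\rangle$. Since $0\in\operatorname{int}D^0$, this gives $\langle\bar x,\bar v\rangle>0$. It also shows that $y=\bar x/\langle\bar x,\bar v\rangle$ satisfies $H_y\subseteq F$.

Apply Lemma 2.1 at $y$ to the continuous convex function $\varphi=\operatorname{dist}(\cdot,D)$, which vanishes at $0$. We obtain $v\in H_y\subseteq F$ such that $\varphi\ge\varphi(y)$ on $H_v$. By Lemma 2.2, $H_v$ meets $D$. Thus $\varphi(y)=0$, that is, $y\in D$. Finally, $\langle y,\bar v\rangle=1$, so (1) and (i) give $f(y)\ge-f^H(\bar v)=\sup(\mathrm P)$. ∎

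**Remark 3.1.** The condition $D\ne\{0\}$ in (i) is not written in [10], but it is needed. For $D=\{0\}$ the dual is infeasible, so $\inf(\mathrm P^*)=+\infty$, and the equality fails unless $f(0)=-\infty$.

**Remark 3.2.** The statement in [10] speaks of a closed convex set, but compactness is part of the definition of (P) there, and it cannot be dropped. For $D=R\times\{0\}$ and $f(x)=|x_2|$, the polar $D^0$ has empty interior. Then $\inf(\mathrm P^*)=-\infty$, whereas $\sup(\mathrm P)=0$.

## 4. Applications

Nothing in this section is needed for Theorem 3.1.

**Application 4.1** (Solution sets). Let (P) be in standard form with $D\ne\{0\}$. *Both problems have solutions, and the nonzero solutions of* (P) *are exactly the points of the sets $D\cap H_{\bar v}$, where $\bar v$ solves* (P\*).

Indeed, the usc function $f$ attains its maximum on $D$. It does so at a nonzero point, because $f(0)=\inf f$. For any nonzero solution $\bar x$, formula (3) and Theorem 3.1(ii) give a dual solution $\bar v$ with $\bar x\in H_{\bar v}$. Conversely, if $\bar v$ solves (P\*), then every point of $D\cap H_{\bar v}$ is nonzero, and it solves (P) by (1) and Theorem 3.1(i).

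**Application 4.2** (Biquasiconjugates, [10, Corollary 4.1]). *If $f$ is usc and quasiconvex with $f(0)=\inf f$, then $f^{HH}=f$.*

At $x\ne0$ this follows at once from (3), whose proof did not involve $D$. For the origin, Definition 2.1 and (3) give

$$-f(0)\ge\sup f^H\ge-\inf_{x\ne0}f(x).$$

The two ends are equal by upper semicontinuity at $0$. Hence $f^{HH}(0)=-\sup f^H=f(0)$.

**Application 4.3** (A reverse convex primal problem; compare [10, Section 5]). *Let $G\ne R^n$ be closed and convex with $0\in\operatorname{int}G$. Then, for every $g:R^n\to\bar R$,*

$$\inf\{g(x):x\notin\operatorname{int}G\}=-\sup\{g^H(v):v\in G^0\}. \tag{4}$$

Since $G$ is the closure of its interior, a nonzero $v$ belongs to $G^0$ exactly when $H_v$ misses $\operatorname{int}G$. Apply Lemma 2.1 to the function equal to $0$ on $\operatorname{int}G$ and to $1$ elsewhere. It shows that these halfspaces cover the nonempty set $R^n\setminus\operatorname{int}G$. This proves (4) with $G^0\setminus\{0\}$ in place of $G^0$. The origin may be restored because $g^H(0)\le g^H(v)$ for all $v$.

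## 5. Discussion

The quasiconjugate and Theorem 3.1 are due to Thach [10], and his proof is the closest one to ours. We have kept his exchange of infima in (i), his deduction of (ii), and his normalization of the normal vector in (iii). The saving lies in what these steps rest on. In [10] they depend on Theorem 3.1, Propositions 4.1 and 4.2, Lemma 4.1, Theorem 4.1 and Corollary 4.1 of that paper, together with the separation and bipolar theorems. Here Lemma 2.1 takes the place of all of these. It also supplies a minimizer in (3), which the identity $f^{HH}=f$ alone does not assert.

The statement of Lemma 2.1 is not new. It is the supporting hyperplane theorem for an open strict level set, or a normalized form of the existence of a subgradient in the sense of Greenberg and Pierskalla [1]. Equality in (1) is the idea behind the quasisubgradients of Thach [12], and related optimality conditions are studied by Suzuki [9]. Halfspace representations of quasiconvex functions are treated in general by Penot and Volle [4], and they are used for quasiconvex maximization by Singer [6]. Obtaining a hyperplane from a nearest point is also classical, as is passing to the cone generated by a convex set; see Soltan [7] for a survey of support and separation theorems. Working with the cone $S$ lets one projection suffice even when $x$ is on the boundary of $U$.

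What we offer is the reduction of the whole theorem, including the feasibility assertion in (iii), to this one projection. We know of no shorter self-contained proof. Our detailed comparison is with [10], however, and we have not made a step-by-step comparison with the treatments in [3, 6, 15].

Some form of the geometric lemma is unavoidable. Let $U$ be an open convex neighbourhood of $0$ and let $x\notin U$. Take $D=[0,x]$, and let $f$ equal $0$ on $U$ and $1$ elsewhere. Then Theorem 3.1(i) asserts precisely that some halfspace $H_v$ contains $x$ and misses $U$. Thus the theorem implies Lemma 2.1, and the proof above needs nothing further except the description of $\operatorname{int}D^0$ in Lemma 2.2.
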